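# On Deterministic Polynomial-Time Approximations of Gaussian Chance-Constrained Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

We study an $n\times n$ linear matrix inequality (LMI) that is affinely perturbed by $d$ independent Gaussian variables and must hold with probability at least $1-\epsilon$. For every fixed $\delta\in(0,1/3]$, we construct a convex safe approximation that can be processed deterministically, through a separation oracle, in time polynomial in $n$, $d$ and $1/\epsilon$. When $d\ge n$ and $n/\epsilon\to\infty$, its worst-case conservatism is within a factor $1+3\delta+o(1)$ of the best possible for any convex safe approximation, tractable or not. For $\epsilon=1/n$, this replaces the classical loss of order $\sqrt{\ln n}$ by $(1+3\delta)\sqrt2+o(1)$. The main tool is a deterministic algorithm that computes $\mathbf E\operatorname{Tr}X^p$, for even $p$ and any centered symmetric Gaussian matrix $X$, within relative error $\eta$ in time $(2^pnd/\eta)^{O(1)}$.

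*Key words:* chance constraints; linear matrix inequalities; Gaussian random matrices; derandomization

*MSC subject classification:* Primary: 90C15, 90C22; secondary: 60B20, 68W25

## 1. Introduction.

Our subject is the chance constraint

$$\operatorname{Prob}\Big\{\mathcal A_0[x]+\sum_{l=1}^d\zeta_l\mathcal A_l[x]\succeq0\Big\}\ge1-\epsilon,\qquad \zeta\sim\mathcal N(0,I_d),\tag{1}$$

where the symmetric $n\times n$ matrices $\mathcal A_l[x]$ are affine in $x\in\mathbf R^m$. Its feasible set need not be convex, so one usually optimizes over a convex subset, called a *safe approximation*. The *conservatism* of an approximation is, informally, the factor by which it overstates the noise.

Ben-Tal and Nemirovski [4] gave a simulation-free safe approximation of (1) based on the matrix variance. Its analysis rests on the noncommutative Khintchine inequality (see also So [13]), and its worst-case conservatism is of order $\sqrt{\ln(n/\epsilon)}$. To reduce this loss, they calibrate the solution by simulation. Safety then holds only up to a probability of unlucky sampling, as it does in the scenario approach of Calafiore and Campi [6]. The comparison of the two options in [4, §§4.3 and 6.1] raises a basic question. Must a deterministic polynomial-time method be more conservative than convexity itself requires?

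The obstacle is to locate the spectral edge of an arbitrary Gaussian matrix $X=\sum_l\zeta_lA_l$. Bandeira, Boedihardjo and van Handel [2] obtained sharp bounds when the $A_l$ are sufficiently noncommutative, and Bandeira et al. [3] recently strengthened them. These bounds are not sharp for all coefficient matrices. At the other extreme, Meka [9] gave a deterministic approximation scheme for $\mathbf E\|X\|$ when the $A_l$ are diagonal.

Trace moments of order $p\asymp\ln n$ are informative for all coefficients, but Wick's formula for them has $d^{p/2}(p-1)!!$ terms. Deterministic color coding (Alon and Gutner [1]) approximates related sums of nonnegative terms, whereas these terms cancel. Wang, Lau and Zhou [14, §1.3] identify the cost of computing such moments as the obstacle to derandomizing matrix concentration directly. They avoid it by working with a free model, which is accurate in the regime of [2].

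We show that these moments can be approximated deterministically in polynomial time, to any inverse-polynomial relative error, with no assumption on the symmetric matrices $A_l$. To our knowledge, this was not previously known. As a consequence, the answer to the question above is asymptotically negative when time polynomial in $1/\epsilon$ is allowed. The polynomials in our time bounds have very large degree, and we make no claim of practical efficiency.

Section 2 states the results and explains the method. Sections 3 and 4 develop the moment algorithm, §5 applies it to (1), and §6 discusses consequences and limitations. Three routine proofs are in the appendix.

## 2. Goals, results, strategy.

Throughout, $\zeta\sim\mathcal N(0,I_d)$ and $0<\epsilon<1/2$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. As in [4], $\operatorname{Erf}(t)=\operatorname{Prob}\{\zeta_1>t\}$, and $\operatorname{ErfInv}$ is its inverse. Constants in $O(\cdot)$ are absolute. Time means the number of arithmetic operations and comparisons, with square roots allowed in §5.

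For tuples $A=(A_0,\dots,A_d)$ of symmetric $n\times n$ matrices, let

$$\mathcal C(\rho,\epsilon)=\Big\{A:\ \operatorname{Prob}\Big\{\rho\sum_l\zeta_lA_l\preceq A_0\Big\}\ge1-\epsilon\Big\}.$$

By the symmetry of $\zeta$, constraint (1) says that $\mathcal A[x]\in\mathcal C(1,\epsilon)$.

**Definition 2.1.** A convex set $\mathcal K$ is a *safe approximation with conservatism at most* $\kappa$ if $\mathcal C(\kappa,\epsilon)\subset\mathcal K\subset\mathcal C(1,\epsilon)$.

**Theorem 2.1.** *Let $0<\delta\le1/3$, $\rho=1+3\delta$ and $\epsilon'=\delta\epsilon/(100n)$. Let $\mathcal K$ be the closed convex hull of $\mathcal C(\rho,\epsilon')$.*

(i) *There is a deterministic algorithm that, given $A$ with $A_0\succ0$, either correctly declares that $A\in\mathcal C(1,\epsilon)$, or returns a linear form that is nonnegative on $\mathcal K$ and negative at $A$. Its running time is*
$$d^{O(1)}\big(n/(\delta\epsilon)\big)^{O(1/\delta^2)}.$$

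(ii) *$\mathcal K$ is a safe approximation with conservatism at most*
$$\kappa_*=(1+3\delta)\,\frac{\operatorname{ErfInv}(\delta\epsilon/(100n))}{\operatorname{ErfInv}(\epsilon)}.\tag{2}$$

(iii) *If $d\ge n\ge2$, every convex safe approximation has conservatism at least $\operatorname{ErfInv}(2\epsilon/n)/\operatorname{ErfInv}(\epsilon)$.*

For fixed $\delta$, the ratio of the bounds in (ii) and (iii) tends to $1+3\delta$ as $n/\epsilon\to\infty$. For $\epsilon=n^{-b}$ with fixed $b>0$, we have $\kappa_*\to(1+3\delta)\sqrt{1+1/b}$. The substance of the theorem is (i), which suffices for optimization.

**Corollary 2.1.** *Let $\mathcal D\subset\mathbf R^m$ be a compact convex set, given by a separation oracle and contained in a known ball of radius $r_1$. Suppose that $\{x\in\mathcal D:\mathcal A[x]\in\mathcal K\}$ contains a ball of known radius $r_0$, and that $\mathcal A_0[x]\succ0$ for some $x$. Given $c\in\mathbf R^m$ and $\omega\in(0,1)$, one can deterministically find $\hat x\in\mathcal D$ that satisfies* (1) *and*
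$$c^T\hat x\le\inf\{c^Tx:\ x\in\mathcal D,\ \mathcal A[x]\in\mathcal C(\kappa_*,\epsilon)\}+2\omega r_1\|c\|_2.$$
*This takes $O(m^2\ln(2r_1/(\omega r_0)))$ calls to the two oracles, with polynomial additional work per call.*

Theorem 2.1 rests on the following result.

**Theorem 2.2 ("Moments").** *Let $X=\sum_{l=1}^d\zeta_lA_l$ with symmetric $n\times n$ matrices $A_l$. Let $p\ge1$ be an integer and $0<\eta<1$. The following can be computed deterministically in time $(2^pnd/\eta)^{O(1)}$:*

(i) *the matrices $\mathbf EX^p$ and $\mathbf E\,\zeta_lX^p$, each within $\eta\nu^p$ in the norm $\|\cdot\|_F$, given $\nu>0$ with $\mathbf E\|X\|^{2p}\le\nu^{2p}$;*

(ii) *for even $p$, the number $\mathbf E\operatorname{Tr}X^p$ within relative error $\eta$.*

We use two known facts. The first is a consequence of Gaussian isoperimetry.

**Lemma 2.1** ([4, Lemma 3.1]). *Let $Q\subset\mathbf R^d$ be closed and convex, with $\operatorname{Prob}\{\zeta\notin Q\}\le\epsilon$, and put $r=\operatorname{ErfInv}(\epsilon)$. Then $Q$ contains the centered Euclidean ball of radius $r$, and $\operatorname{Prob}\{\zeta\notin tQ\}\le\operatorname{Erf}(tr)$ for $t\ge1$.*

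The second is the moment comparison
$$(\mathbf E\|X\|^b)^{1/b}\le\sqrt{\tfrac{b-1}{a-1}}\,(\mathbf E\|X\|^a)^{1/a},\qquad1<a\le b.\tag{3}$$
It follows from Nelson's hypercontractivity theorem [10], because the Ornstein–Uhlenbeck operator with correlation $\theta$ maps $\|X\|$ to a function that is at least $\theta\|X\|$.

### 2.1. The strategy.

Wick's formula expresses $\mathbf EX^p$ as a multilinear function of $p/2$ copies of the covariance matrix $I_d$. We approximate each copy by a chain of random matrices of ranks at most $d,d/4,\dots,1$, and expand in successive differences. A difference at rank $4^j$ costs a factor $4^j$ to enumerate and typically contributes a factor $2^{-j}$. Hence only polynomially many terms should matter. This truncation follows Smolyak [12]. Telescoping products also drive the error reduction of Braverman, Cohen and Garg [5] for read-once branching programs.

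We choose the chains by the method of conditional expectations. This looks circular, since the conditional expectations are again moments. Two observations break the circle.

1. It suffices to test the chains on pairs of short factors of the matrix product. Such a test is a moment problem of at most *half the degree*.
2. Every discarded term contains five disjoint tested factors. The output is therefore *more accurate than the tests*, and the required precision does not grow along the recursion.

The number of recursive calls depends exponentially on the current degree. Since the degrees decrease geometrically, the whole recursion tree has polynomial size.

## 3. Preliminaries on networks.

In §§3–4 we scale the matrices so that $\nu=1$, and append zero matrices so that $d=4^J$ with $J\ge1$.

### 3.1. Networks and their parts.

For $y\in\mathbf R^d$ put $A(y)=\sum_ly_lA_l$. Given vectors $y_u$ indexed by a finite set $U$, let $S(y_U)$ be the average of the products of the matrices $A(y_u)$ over all orderings of $U$. It can be computed with $2^{O(|U|)}$ matrix operations from
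$$S(y_U)=|U|^{-1}\sum_{u\in U}A(y_u)S(y_{U\setminus u}).$$

A *network* is a set of $q$ *slots*, partitioned into at most four *blocks*. Some disjoint pairs of slots are *chords*. The remaining slots, at most four in number, are *free*. Each chord and each free slot has a *frame*, which is a $d\times4^j$ matrix for some *level* $j\in\{0,\dots,J\}$.

The *value* of a network is defined as follows. For each chord, put one column of its frame into both of its slots. For each free slot, put in one column of its frame. Form the tensor product of the matrices $S(y_U)$ over the blocks $U$, and sum over the choices of columns for the chords. The result is a tensor with at most $n^8d^4$ entries.

The value depends on the frame $G$ of a chord only through $\Sigma=GG^T$, and it is linear in $\Sigma$. We may therefore let a chord carry any symmetric matrix.

A *part* of a network is specified by a nonempty subset $U$ of a block, together with some chords inside $U$ that are declared *closed*. It is the tensor $T_U$ obtained from $S(y_U)$ by summing over the columns for the closed chords. Every other slot of $U$ keeps its own column index. The network is *$K$-bounded* if all its parts satisfy
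$$\|T_U\|_F\le K/\sqrt{|U|!}.$$

We shall use this consequence of the Cauchy–Schwarz inequality, obtained by merging tensors two at a time:

**(CS)** *If pairs of indices are contracted in a product of tensors, and no pair lies within a single tensor, then the norm of the result is at most the product of the norms.*

Consider the network with one block of $p$ slots, $\lfloor p/2\rfloor$ chords, and all frames equal to $I_d$. Let $V$ be its value. Wick's formula gives
$$\mathbf EX^p=(p-1)!!\,V\quad(p\text{ even}),\qquad \mathbf E\,\zeta_lX^p=p!!\,V_l\quad(p\text{ odd}).\tag{4}$$
The expectations of the opposite parity vanish.

**Lemma 3.1.** *This network is $K_0$-bounded, with $K_0=n(p+1)$.*

The proof is in the appendix.

### 3.2. Random coarsening.

Given a frame $G_i$ of level $i$, define
$$G_j=2^{-j}G_{j+1}\Xi_j,\qquad j=i-1,\dots,0.$$
Here $\Xi_j$ is a $4^{j+1}\times4^j$ matrix, and all entries are independent. Each equals $0$ with probability $1/2$, each of $\pm1$ with probability $1/6$, and each of $\pm2$ with probability $1/12$. The first four moments of this distribution are those of $\mathcal N(0,1)$. Put
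$$\Sigma_j=G_jG_j^T,\qquad\Delta_0=\Sigma_0,\qquad\Delta_j=\Sigma_j-\Sigma_{j-1}\quad(j\ge1).$$

**Lemma 3.2.** *Let $\Sigma=\Sigma_i$ and $j\le i$. Then $\mathbf E\Sigma_j=\Sigma$. For $C=\Sigma_j$ and for $C=\Delta_j$,*
$$\mathbf E\,C_{ab}C_{uv}=\alpha\,\Sigma_{ab}\Sigma_{uv}+\beta\,(\Sigma_{au}\Sigma_{bv}+\Sigma_{av}\Sigma_{bu}),\tag{5}$$
*with explicit $\alpha,\beta\ge0$ that do not depend on $\Sigma$. In the first case, $\alpha\ge1$ and $\alpha+2\beta\le6$. In the second, $\alpha+2\beta\le48\cdot4^{-j}$.*

**Proof.** Given $G_{j+1}$, the matrix $\Sigma_j$ is an average of $4^j$ independent rank-one matrices with mean $\Sigma_{j+1}$. By the Gaussian fourth-moment formula, the conditional covariance of its entries $ab$ and $uv$ is
$$4^{-j}\big[(\Sigma_{j+1})_{au}(\Sigma_{j+1})_{bv}+(\Sigma_{j+1})_{av}(\Sigma_{j+1})_{bu}\big].\tag{6}$$
Start from $(\alpha,\beta)=(1,0)$ at level $i$. Passing to level $j$ replaces $(\alpha,\beta)$ by
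$$\big(\alpha+2\beta4^{-j},\ \beta+(\alpha+\beta)4^{-j}\big).$$
Hence $\alpha\ge1$ and $\alpha+2\beta\le\prod_{j\ge0}(1+2\cdot4^{-j})<6$. This also covers $\Delta_0$. For $\Delta_j$ with $j\ge1$, take the expectation of (6) with $j-1$ in place of $j$. The coefficients sum to at most $4^{1-j}\cdot2\cdot6$. □

### 3.3. Splitting the blocks.

Let $L$ be a positive integer, to be chosen later. Put $P=164$ and $R=2P^2L$.

**Lemma 3.3.** *Consider a network with $q\ge8$ slots. Give its chords nonnegative weights, each at most $R/16$, with total weight in $(R,2R]$. Then $\bigotimes_US(y_U)$, taken over the blocks, is a convex combination of expressions of the following kind. Each block is partitioned into an ordered list of pieces, and its matrix $S$ is replaced by the product of the matrices $S$ of its pieces. Moreover:*

(a) *there are at most $P$ pieces in all, each with at most $q/8$ slots;*

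(b) *there are five disjoint groups, of one or two pieces each, such that the chords lying inside each group have total weight at least $L$.*

**Proof.** Give each slot the size $w/R+1/q$, where $w$ is the weight of its chord, or $0$ for a free slot. The total size is at most $5$.

Fix an ordering of each block and cut it as follows. Take the longest initial segment of size at most $1/16$, possibly empty. Take the next slot, if there is one, as a singleton. Repeat on what remains. Each complete round uses size more than $1/16$, and each block has at most one incomplete round. So there are at most $2\cdot80+4=P$ nonempty pieces, and (a) holds. Each piece meets chords of total weight at most $R/16$.

Two orderings produce the same sequence of segments and singletons exactly when they differ by permutations within the segments. Averaging over each such class gives the convex combination.

For (b), call an unordered pair of pieces, possibly equal, *heavy* if the chords joining them have total weight at least $L$. The other pairs carry total weight less than $P^2L=R/2$, so the heavy pairs carry more than $R/2$. Take a maximal family of disjoint heavy pairs, with $h$ members. Every heavy pair meets one of the at most $2h$ pieces in this family. Thus $2hR/16>R/2$, and $h\ge5$. □

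## 4. Computing the moments.

### 4.1. The evaluation procedure.

Set
$$B(q)=(c_0R/q)^{2q},\qquad\Gamma(q)=(2c_0R/q)^{4q},\qquad H=K_0\Gamma(p).$$
Then $\Gamma(q)=B(q)\Gamma(q/2)$. We take the absolute integer constant $c_0$ so large that $B$ and $\Gamma$ increase on $(0,R]$ and
$$(sJ+1)\,48^s\,5^s\,(3P)^q\binom{2R+s}{s}\le B(q)\tag{7}$$
whenever $8\le q\le L$, $s\le q/2$ and $J\le L$. This is possible because the binomial coefficient is at most $(6eR/q)^{q/2}$ and $sJ+1\le(4R/q)^q$.

Next, choose $L\ge p$ such that
$$(ndH/\eta)^{200}\le2^L.\tag{8}$$
Since $\ln\Gamma(p)=O(p\ln(2L/p))$, we can take $L=O(p+\ln(nd/\eta))$. Note that (8) implies $J\le L$. *The same $L$ is used throughout the recursion.*

Now fix a $K$-bounded network with $q$ slots and chords $e=1,\dots,s$. Let $\Sigma_e$ be the matrix of chord $e$, and $J_e$ the level of its frame. Coarsen the chords independently, obtaining $G_{e,j}$, $\Sigma_{e,j}$ and $\Delta_{e,j}$ for $0\le j\le J_e$.

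**Tests.** A *test* $\tau$ consists of the following data.

- One or two disjoint nonempty sets of slots. Each lies in a block and has at most $q/8$ elements.
- A matrix $C_e$ for each chord that meets these sets. Either $C_e=\Sigma_e$, and $e$ is *unmarked*, or $C_e\in\{\Sigma_{e,j},\Delta_{e,j}\}$, and $e$ has *mark* $j$. The marks sum to at most $2R$.
- A set of *closed* chords, lying inside the union of the sets. Every chord that carries a $\Delta$ must be closed.

There are at most $3^q5^s\binom{2R+s}{s}$ tests.

To define the tensor $T_\tau$, take the tensor product of $S(y_U)$ over the sets $U$ of $\tau$, and contract each closed chord against $C_e$. Each remaining slot keeps its own column index. It uses the frame belonging to $C_e$, or its original frame if it is a free slot. Let $w(\tau)$ be the sum of the marks of the chords that carry a $\Delta$, and put
$$\theta_\tau=\prod_{U\in\tau}\frac K{\sqrt{|U|!}},\qquad
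\Phi=\sum_\tau4^{\min[w(\tau),L]}\,\frac{\|T_\tau\|_F^2}{\theta_\tau^2}.\tag{9}$$

**Conditional expectations.** Suppose the frames of each chord $e$ have been fixed down to level $i_e$. Let $\bar\Phi$ be the expectation of $\Phi$ over the remaining matrices $\Xi$.

Consider the network formed by the sets of $\tau$ and their mirror copies, in which every uncontracted slot is joined to its mirror image. It has at most four blocks and at most $q/2$ slots. Contracting each matrix index with its mirror image gives $\|T_\tau\|_F^2$.

Each $C_e$ occurs at most twice in this network. If $C_e$ is already determined and is a difference, expand it. If it is still random, apply Lemma 3.2. This proves the following statement.

**(E)** *The conditional expectation of $\|T_\tau\|_F^2$ is a linear combination of at most $4^s$ contracted network values, with absolute coefficients summing to at most $48^s$. Within any one block of these networks, the slots of a chord $e$ with mark $j$ share a frame $G_{e,\max[j',i_e]}$, where $j'\in\{j,j-1\}$ and $j'\ge0$. Unmarked chords keep their original frames.*

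A *step* fixes the next matrix $\Xi$ of one chord $e$, lowering $i_e$ from $i$ to $i-1$. Then
$$\Sigma_{e,i-1}=G_{e,i}YG_{e,i}^T,\qquad Y=4^{1-i}\,\Xi\Xi^T.$$
Apply (E) to the situation after the step. In each network, at most two chords carry $\Sigma_{e,i-1}$. Cut them, turning their slots into free slots with frame $G_{e,i}$. We call the resulting networks *auxiliary*. They do not depend on $\Xi$. The new value of $\bar\Phi$ is a polynomial of degree at most two in $Y$, and its coefficients are obtained from the values of the auxiliary networks.

**Evaluation procedure.** The input is a network and a bound $K$.

1. If $q<8$, compute the value from its definition and stop.
2. Otherwise, carry out the at most $sJ$ steps in any order. At each step, evaluate the auxiliary networks recursively, with bound $B(q)K$. This yields an approximation $\hat\pi(\Xi)$ to the new value of $\bar\Phi$, of degree at most four in the entries of $\Xi$. Fix these entries one at a time by conditional expectations, so that $\hat\pi(\Xi)\le\mathbf E\hat\pi$.
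3. Let $V(C_1,\dots,C_s)$ denote the value of the network when chord $e$ carries $C_e$. Return
$$\hat V=\sum_{\substack{0\le j_e\le J_e\\ j_1+\dots+j_s\le R}}V(\Delta_{1,j_1},\dots,\Delta_{s,j_s}).\tag{10}$$

### 4.2. Analysis of the procedure.

**Proposition 4.1.** *Let the input be a $K$-bounded network with $q\le p$ slots, where $K\ge1$ and $K\Gamma(q)\le H$. The procedure returns its value within $2^{-3L}/\sqrt{q!}$ in the norm $\|\cdot\|_F$, in time $2^{O(L)}$.*

**Proof.** We use induction on $q$, the case $q<8$ being clear. Write $B=B(q)$, and note that $BK\le H$.

$1^0$. *Initially, $\bar\Phi\le B$.* At the start, every network in (E) uses the original frames. By (CS) and $K$-boundedness, each contracted value is at most $\theta_\tau^2$ in absolute value. By Lemma 3.2, the coefficients sum to at most $48^s4^{-w(\tau)}$. So each test contributes at most $48^s$ to $\bar\Phi$, and (7) applies.

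$2^0$. *If $\bar\Phi\le B^2$ before a step, then the auxiliary networks of that step are $BK$-bounded.* Let $i_e$ be the levels before the step, and let $T_U$ be a part of an auxiliary network. The set $U$ is a copy of at most $q/8$ slots of one original block. Its marked chords have frames $G_{e,\max[j'_e,i_e]}$, where $\sum_ej'_e\le2R$.

Let $\tau$ be the test with the single set $U$, with $C_e=\Sigma_{e,j'_e}$ on these marked chords, and with the same closed chords as $T_U$. Expand the conditional expectation of $\|T_\tau\|_F^2$ by (5). Since $S$ is symmetric in its arguments, each of the three pairings either closes a chord in both mirror copies or leaves it open in both. Every term is therefore a nonnegative multiple of a squared norm.

The term $\|T_U\|_F^2$ occurs with coefficient at least $1$, because $\alpha\ge1$. Hence
$$\|T_U\|_F^2\le\bar\Phi\,\theta_\tau^2\le B^2K^2/|U|!.$$

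$3^0$. *The bound $\bar\Phi\le B^2$ holds throughout.* Suppose it holds before a step. Each auxiliary network has $q'\le q/2$ slots, and $BK\,\Gamma(q')\le K\Gamma(q)\le H$. By $2^0$ and induction, its value is computed within $2^{-3L}/\sqrt{q'!}$.

For the test $\tau$ from which this network arises, $\theta_\tau^{-2}\le\sqrt{q'!}$. Contracting the matrix indices multiplies the error by at most $n^2$. The entries of $Y$ are at most $4$ in absolute value, so contraction with $Y$ or $Y\otimes Y$ multiplies the error by at most $16d^2$. By (7) and (8), the error of $\hat\pi$ at every possible $\Xi$ is at most
$$B\cdot4^L\cdot16n^2d^2\cdot2^{-3L}\le1/(2B).$$
A step thus increases $\bar\Phi$ by at most $1/B$. There are at most $B$ steps, so $\bar\Phi\le B+1\le B^2$ at all times.

In particular, once all frames are fixed, every test satisfies
$$\|T_\tau\|_F\le B\,2^{-\min[w(\tau),L]}\,\theta_\tau.\tag{11}$$

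$4^0$. *The truncation error.* Since $\Sigma_e=\sum_j\Delta_{e,j}$, the true value is the sum (10) without the restriction on $j_1+\dots+j_s$. Group the omitted terms by the first index $t$ at which the partial sum exceeds $R$, and sum over the later indices. The error becomes a sum of at most $s\binom{2R+s}{s}$ terms
$$V(\Delta_{1,j_1},\dots,\Delta_{t,j_t},\Sigma_{t+1},\dots,\Sigma_s),\qquad R<j_1+\dots+j_t\le2R.\tag{12}$$

Fix one such term. Give chord $e$ the weight $j_e$ if $e\le t$, and weight $0$ otherwise. Since $j_e\le J\le R/16$, Lemma 3.3 applies. Fix one expression in its convex combination. Take the five groups from (b), and let every other piece form a group of its own.

On each chord that joins different groups, expand any difference $\Delta$. This gives at most $2^s$ terms. Each is a contraction of test tensors, one for each group, and five of these tests have $w(\tau)\ge L$.

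The only index pairs that can lie within one test tensor are matrix indices of adjacent pieces. There are fewer than $P$ of these, and each costs a factor of at most $\sqrt n$. By (CS) and (11), the expression has norm at most
$$2^s\,n^P(BK)^P\,2^{-5L}\prod_{\text{pieces }U}\frac1{\sqrt{|U|!}}\ \le\ 2^sP^{q/2}\,(nH)^P\,\frac{2^{-5L}}{\sqrt{q!}}.$$
Here we bounded a multinomial coefficient by $P^q$. By convexity, the right-hand side also bounds (12). Summing, and using (7) and (8), the total error is at most
$$H(nH)^P\,2^{-5L}/\sqrt{q!}\le2^{-3L}/\sqrt{q!}.$$

$5^0$. *The running time.* The sum (10) has at most $2^{R+s}$ terms. Expanding the differences turns each into at most $2^s$ networks. Each of these has at most $4^R$ choices of columns for its chords. The work at one node of the recursion, including step 2, is therefore $2^{O(L)}$.

By (7), a node makes at most $B(q)$ recursive calls, each with at most $q/2$ slots. Since $\Gamma(q)=B(q)\Gamma(q/2)$, the recursion tree has at most $q\Gamma(q)\le2^{O(L)}$ nodes. □

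### 4.3. Proof of Theorem 2.2.

For (i), apply Proposition 4.1 to the network of Lemma 3.1. Both double factorials in (4) are at most $\sqrt{(p+1)!}$. The error is thus at most $2^{-3L}\sqrt{p+1}\le\eta$.

For (ii), let $N=(\mathbf E\operatorname{Tr}X^p)^{1/p}$. Let $a$ be the largest absolute entry of the $A_l$, which we may assume positive. We have $a\le N\le pnd\,a$. By (3), every $\nu\ge2N$ is admissible in (i).

Start with $\nu=2pnd\,a$, and use (i) to estimate $N^p$ within $\eta(\nu/16)^p$. If the estimate is at most $(\nu/8)^p$, then $N\le\nu/4$, so we halve $\nu$ and repeat. Otherwise $N^p\ge(\nu/16)^p$, and the estimate has relative error at most $\eta$. There are $O(\ln(pnd))$ rounds. □

## 5. Processing the chance constraint.

We now use the notation of Theorem 2.1. As in the generating-function bounds of Nemirovski and Shapiro [11], we bound the violation probability by an expectation. When this bound is too large, the same expectation supplies a separating form.

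### 5.1. A polynomial threshold.

Put $\ell=\ln(1/\epsilon')$ and $r=\operatorname{ErfInv}(\epsilon')$. Since $\epsilon'\le1/600$, we have $r\ge2$ and $r^2\ge\ell$. Let $M=c_1/\delta$ and $\Lambda=24M$, where $c_1\ge3$ is an absolute constant.

**Lemma 5.1.** *One can compute a polynomial $f$, nonnegative on $\mathbf R$ and of degree $O((\Lambda/\delta)\ln(\Lambda/\epsilon'))$, such that*
$$f\le1\ \text{on }[-\Lambda,\Lambda],\qquad f\le\epsilon'/\Lambda\ \text{on }[-\Lambda,1-\delta],\qquad f\ge\tfrac12\ \text{on }[1,\Lambda].$$

The proof is in the appendix. Let $p$ be the least even integer that is at least $\max[\deg f,\Lambda\ell]$. Then
$$p=O\big(M^2\ell\,(1+\ln c_1)/c_1\big).$$
We can therefore fix $c_1$ so large that
$$8\cdot6^p\,e^{-(M/9)^2r^2/4}\le4^{-p}.\tag{13}$$
With this choice, $p=O(\ell/\delta^2)$, $2^p\ge n\Lambda/\epsilon'$ and $n^{2/p}\le2$. By the extremal property of Chebyshev polynomials,
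$$f(t)\le(2|t|/\Lambda)^p\qquad\text{for }|t|\ge\Lambda.\tag{14}$$

### 5.2. Separating forms.

Let $A'\in\mathcal C(\rho,\epsilon')$, and let $\gamma=\gamma(\zeta)$ be the Minkowski function of the set $\{z:\rho\sum_lz_lA'_l\preceq A'_0\}$. Lemma 2.1 gives
$$\pm A'_l\preceq A'_0,\qquad\rho\sum_l\zeta_lA'_l\preceq\gamma A'_0,\qquad\operatorname{Prob}\{\gamma>t\}\le\operatorname{Erf}(tr)\quad(t\ge1).$$
Integrating the tail, and using $\operatorname{Erf}(u+v)\le\operatorname{Erf}(u)e^{-uv}$ for $u,v\ge0$, we get
$$\mathbf E(\gamma-1)_+\le\epsilon',\qquad\mathbf E(\gamma-a)_+^2\le2\operatorname{Erf}(ar)\le e^{-a^2r^2/2}\quad(a\ge1).\tag{15}$$

**Lemma 5.2.** *Let $A_0=I$, $\|A_l\|\le\Lambda$ and $X=\sum_l\zeta_lA_l$. Let $W(\zeta)\succeq0$ be a matrix polynomial, and let $1\le a\le\Lambda$. Suppose that $\mathbf E\{(\gamma-a)_+\|W\|\}\le\eta$ for every $A'\in\mathcal C(\rho,\epsilon')$, and that*
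$$\mathbf E\operatorname{Tr}W(aI-\rho X)+3n\eta<0.\tag{16}$$
*Then the linear form*
$$F(A')=a\operatorname{Tr}(\mathbf E\{W\}A'_0)-\rho\sum_l\operatorname{Tr}(\mathbf E\{\zeta_lW\}A'_l)+2\eta\operatorname{Tr}A'_0$$
*is nonnegative on $\mathcal K$ and negative at $A$. This remains true if each expectation in $F$ is replaced by an approximation within $\eta/(8d\Lambda)$ in spectral norm.*

**Proof.** For $A'\in\mathcal C(\rho,\epsilon')$,
$$\operatorname{Tr}W\Big(aA'_0-\rho\sum_l\zeta_lA'_l\Big)\ge-(\gamma-a)_+\|W\|\operatorname{Tr}A'_0.$$
Hence $F(A')\ge\eta\operatorname{Tr}A'_0$. Since $\pm A'_l\preceq A'_0$, the trace norm of $A'_l$ is at most $\operatorname{Tr}A'_0$. The approximation errors therefore change $F(A')$ by at most $\eta\operatorname{Tr}A'_0$. Nonnegativity extends to the closed convex hull $\mathcal K$. At $A$, the errors change $F$ by at most $n\eta$, and (16) applies. □

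### 5.3. Proof of Theorem 2.1.

**(i)** All the sets $\mathcal C(\cdot,\cdot)$ are invariant under simultaneous congruence, so we may assume that $A_0=I$. If $X=0$, we accept $A$. Otherwise we use Theorem 2.2(ii) to find $\hat N$ within a factor $2$ of $N=(\mathbf E\operatorname{Tr}X^p)^{1/p}$.

*Case 1: $\hat N>M$.* Multiply $A_1,\dots,A_d$ by $M/\hat N<1$, so that now $M/2\le N\le2M$. It suffices to separate this scaled point. Indeed, $(I,0,\dots,0)\in\mathcal K$, so a form that separates the scaled point also separates the original one. Note that $\|A_l\|\le N\le\Lambda$.

Take
$$Z=X/M,\qquad W=Z^{p-2}(I+Z)^2,\qquad a=M/9,\qquad\eta=4^{-p}.$$
We have $\|W\|\le4\max[1,\|Z\|]^p$, so (3) gives $(\mathbf E\|W\|^2)^{1/2}\le8\cdot6^p$. By (13), (15) and the Cauchy–Schwarz inequality, $\mathbf E\{(\gamma-a)_+\|W\|\}\le\eta$.

Write $m_k=\mathbf E\operatorname{Tr}Z^k$. The odd moments vanish, and $m_p\ge2^{-p}$. Hölder's inequality gives $m_{p-2}\le n^{2/p}m_p^{1-2/p}\le8m_p$. Therefore
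$$\mathbf E\operatorname{Tr}W(aI-\rho X)=a(m_{p-2}+m_p)-2\rho Mm_p\le-Mm_p\le-2^{-p}.$$
Thus (16) holds, and we return the form of Lemma 5.2.

*Case 2: $\hat N\le M$.* Now $\|A_l\|\le N\le2M$. Put $u=2\|X\|/\Lambda$. By (3),
$$\mathbf Eu^{4p}\le2^{-4p}.\tag{17}$$
Let $W=f(X)$ and $\mu=\mathbf E\operatorname{Tr}W$. Estimate $\mu$ within $\epsilon/20$.

If the estimate is at most $\epsilon/4$, we accept $A$. This is correct, because
$$\operatorname{Prob}\{X\not\preceq I\}\le2\mu+\operatorname{Prob}\{\|X\|>\Lambda\}\le0.6\,\epsilon+2^{-4p}\le\epsilon.$$

Otherwise $\mu\ge\epsilon/5$, and we apply Lemma 5.2 with $a=1$ and $\eta=2\epsilon'$. By (14), $\|W\|\le1+u^{2p}$. Hence (15) and (17) give
$$\mathbf E\{(\gamma-1)_+\|W\|\}\le\epsilon'+2^{-2p}\le\eta.$$

To check (16), consider $f(t)(1+\delta-\rho t)$ at an eigenvalue $t$ of $X$.

- For $t\ge1-\delta$ it is nonpositive, since $\rho(1-\delta)\ge1+\delta$.
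- For $-\Lambda\le t<1-\delta$ it is at most $4\epsilon'$.
- For $t<-\Lambda$ it is at most $2\Lambda u^{4p}$, by (14).

Summing over the eigenvalues and using (17), we obtain $\mathbf E\operatorname{Tr}W(I-\rho X)\le-\delta\mu+5n\epsilon'$. The left-hand side of (16) is therefore at most
$$-\delta\epsilon/5+11n\epsilon'=-0.09\,\delta\epsilon<0,$$
and we return the form of Lemma 5.2.

*Running time.* In both cases, $W$ is a polynomial in $X/\Lambda$ of degree at most $p$, and its absolute coefficients sum to $2^{O(p)}$. For $f$, this follows from $|f|\le1$ on $[-\Lambda,\Lambda]$. All the required expectations are thus supplied by Theorem 2.2(i), with $\nu=\Lambda$ and accuracy $2^{-O(p)}/(nd)$. The total time is $(2^pnd)^{O(1)}$, which is the stated bound.

**(ii)** A point of $\mathcal K$ with $A_0\succ0$ cannot be separated from $\mathcal K$. By (i), it belongs to $\mathcal C(1,\epsilon)$. Every point of $\mathcal K$ has $A_0\succeq0$, and stays in $\mathcal K$ when $tI$ with $t>0$ is added to $A_0$. Since $\mathcal C(1,\epsilon)$ is closed, $\mathcal K\subset\mathcal C(1,\epsilon)$.

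Lemma 2.1 with $t=\operatorname{ErfInv}(\epsilon')/\operatorname{ErfInv}(\epsilon)$ gives $\mathcal C(\kappa_*,\epsilon)\subset\mathcal C(\rho,\epsilon')\subset\mathcal K$.

**(iii)** Let a convex safe approximation have conservatism at most $\kappa$, and put $t=\kappa\operatorname{ErfInv}(\epsilon)$. For each $i\le n$, consider the tuple with $A_0=nt\,e_ie_i^T$, $A_i=n\,e_ie_i^T$, and all other matrices zero. It belongs to $\mathcal C(\kappa,\epsilon)$.

The average of these tuples has $A_0=tI$ and $A_i=e_ie_i^T$, and it must belong to $\mathcal C(1,\epsilon)$. Thus $(1-\operatorname{Erf}(t))^n\ge1-\epsilon$, which gives
$$n\operatorname{Erf}(t)\le-\ln(1-\epsilon)\le2\epsilon.\qquad\square$$

## 6. Concluding remarks.

**Calibration without simulation.** For $A_0\succ0$, bisection with the algorithm of Theorem 2.1 finds the largest admissible noise level $\sup\{t:A\in\mathcal C(t,\epsilon)\}$ within a factor $(1+\delta)\kappa_*$. When $\epsilon\le(\delta/(100n))^{1/\delta}$, this factor is $1+O(\delta)$. In that range we obtain a deterministic and nearly exact counterpart of the calibration procedure of [4], at a cost polynomial in $1/\epsilon$ for fixed $\delta$.

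**Norms of Gaussian matrices.** For even $p$ we have $\|X\|^p\le\operatorname{Tr}X^p\le n\|X\|^p$. Theorem 2.2 therefore approximates $(\mathbf E\|X\|^p)^{1/p}$ within a factor $1+O(\delta)$ once $p\ge\delta^{-1}\ln n$.

**Limitations.** We do not obtain an approximation scheme for $\mathbf E\|X\|$ itself. Our approximation is given by an oracle rather than by an explicit system of LMIs. Its running time is polynomial in $1/\epsilon$, not in $\ln(1/\epsilon)$, and the theorems concern Gaussian perturbations only.

## Appendix A. Remaining proofs.

**Proof of Lemma 3.1.** Consider a part $T$ with $b\le p$ slots and $k$ closed chords, and put $v=b-2k$. The tensor $T$ is symmetric in its $v$ column indices. The degree-$v$ Hermite component of $X^b$ is $b!/(v!\,k!\,2^k)$ times the Wick polynomial with coefficient tensor $T$. The Hermite components are orthogonal, so
$$\Big(\frac{b!}{v!\,k!\,2^k}\Big)^2v!\,\|T\|_F^2\le\mathbf E\|X^b\|_F^2\le n\,\mathbf E\|X\|^{2b}\le n.$$
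Since $(k!\,2^k)^2\le(2k+1)!$ and $v!\,(2k)!\le b!$, we get $b!\,\|T\|_F^2\le n(2k+1)\le K_0^2$. □

**Proof of Lemma 5.1.** We use the construction of Diakonikolas et al. [7]. Take the piecewise linear function that equals $1/5$ to the left of $1-\delta$ and $4/5$ to the right of $1$. Jackson's theorem gives an explicit polynomial of degree $k$ that approximates a $\lambda$-Lipschitz function on $[-1,1]$ within $O(\lambda/k)$. We thus obtain a polynomial $g$ of degree $O(\Lambda/\delta)$ that approximates our function within $1/10$ on $[-\Lambda,\Lambda]$. Put
$$h=\sum_{j\ge k/2}\binom kj\,g^j(1-g)^{k-j},\qquad k=O(\ln(\Lambda/\epsilon')).$$
On $[-\Lambda,\Lambda]$, this is a binomial tail probability. By Hoeffding's inequality, a large enough $k$ of this order gives $h\le\epsilon'/\Lambda$ on $[-\Lambda,1-\delta]$ and $h\ge3/4$ on $[1,\Lambda]$. Take $f=h^2$. □

**Proof of Corollary 2.1.** Let $\mathcal X=\{x\in\mathcal D:\mathcal A[x]\in\mathcal K\}$. Run the ellipsoid method [8] from the given ball, cutting through each center $x$ as follows.

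- If $x\notin\mathcal D$, use the oracle for $\mathcal D$.
- If $\mathcal A_0[x]\not\succ0$, take $v\ne0$ with $v^T\mathcal A_0[x]v\le0$, and cut with $v^T\mathcal A_0[\cdot]v$. This affine function is nonnegative on $\mathcal X$ and positive somewhere, so it is not constant.
- Otherwise, call the algorithm of Theorem 2.1. If it returns a form, cut with that form. If it accepts, record $x$ and cut with the objective (or stop, if $c=0$).

Let $x_*$ minimize $c^Tx$ over $\mathcal X$. After the stated number of steps, the ellipsoid has smaller volume than the set $x_*+\omega(\mathcal X-x_*)\subset\mathcal X$. Some point $y$ of this set has therefore been cut off, and only an objective cut can have removed it. The best recorded point $\hat x$ satisfies (1), and
$$c^T\hat x\le c^Ty\le c^Tx_*+2\omega r_1\|c\|_2.$$
The claim follows from $\mathcal C(\kappa_*,\epsilon)\subset\mathcal K$. □
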